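# Anchored Labeled Directed Acyclic Graphs: smoothed learning of context-specific structure among binary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of recovering a labeled directed acyclic graph (LDAG) from independent observations of $d$ binary variables. Two numbers describe the difficulty. The first, $k$, bounds the number of variables in any row of a reduced conditional probability table. The second, $\ell<k$, measures how far the rows are from being accompanied by single AND-rules. We have $\ell=0$ for all tree-structured tables, and for all labelings that leave some parent configuration of each node unlabeled. Let the parameters be uniform on an arbitrary cube of side $\sigma$, with all probabilities in $[\delta,1-\delta]$. We give an algorithm that, with probability $1-\beta$, returns an LDAG equivalent to the generating one in time $\bigl(d^{\ell+1}\delta^{-k\log k}/(\sigma\beta)\bigr)^{O(1)}$. It needs no variable ordering, no faithfulness assumption and no bound on the number of children, and a node may have exponentially many parents in terms of $k$. Under the sparse noisy parity conjecture, the exponent of $d/\sigma$ cannot be made sublinear in $\ell$.

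## 1 Introduction

Context-specific independence (CSI) allows a node of a Bayesian network to have many parents and still few parameters (Boutilier et al., 1996; Friedman and Goldszmidt, 1996; Chickering et al., 1997). Pensar et al. (2013) represent such structure by labels on the edges. Each label configuration gives an AND-rule, and overlapping rules are joined by OR into one row of a reduced conditional probability table (CPT). They equip these LDAGs with a Dirichlet prior and learn them by a combination of stochastic and greedy search.

Later methods include the constraint-based and exact algorithms of Hyttinen et al. (2018), and the sampler of Rios et al. (2024) for the CStrees of Duarte and Solus (2021). To our knowledge, no method for these models is guaranteed to find rules of length $k$ without examining $d^{\Omega(k)}$ candidates. For worst-case parameters this is probably unavoidable, since a single table can encode a noisy parity (Bresler et al., 2014; Klivans and Meka, 2017).

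Smoothed analysis (Spielman and Teng, 2004) has removed the parity obstacle in supervised learning. This was done for decision trees under perturbed product distributions (Kalai and Teng, 2008), and for juntas under perturbed Markov random fields of logarithmic degree (Chandrasekaran and Klivans, 2025). An LDAG poses further difficulties. No target variable is designated, and the degrees are unbounded. Moreover, the labels tie parameters together, so a perturbation that respects the model may have only two random numbers per node to work with.

Here we show that the exponent of the learning problem is controlled by the way rules are merged. We define $(k,\ell)$-anchored LDAGs on binary variables, a hierarchy that contains every LDAG of in-degree at most $k$. In every cube of parameters bounded away from 0 and 1, all but a small fraction of the distributions allow the equivalence class to be recovered in time whose exponent in $d$ is $O(\ell+1)$, whatever the value of $k$.

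The level $\ell=0$ contains all CPT-trees of depth $k$. It also contains every LDAG of in-degree $k$ that has an outcome at which no label is satisfied, which is the hypothesis of Theorem 5 of Pensar et al. (2013). For example, take trees of depth $O(\log d)$, constant $\delta$, and polynomially small $\sigma$ and $\beta$. The running time is then $d^{O(\log\log d)}$, although a node may have $d^{\Omega(1)}$ parents.

Section 2 introduces anchored LDAGs and characterizes the nodes that can be placed last. Section 3 constructs the learning method and proves the main results, Theorems 4 and 5. Section 4 gives the conditional lower bound, and the last section discusses limitations.

## 2 LDAG-based graphical models with anchors

### 2.1 Preliminaries and introduction of anchored LDAGs

Let $V=\{1,\ldots,d\}$. For $x\in\{0,1\}^V$, let $x^i$ be the outcome with coordinate $i$ flipped. Put $\chi_i(x)=2x_i-1$ and $\chi_B=\prod_{i\in B}\chi_i$. For a set $S$ of outcomes, $\operatorname{var}(S)$ is the set of variables on which its indicator depends.

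A *context* is an assignment of values to some variables, identified with the set of outcomes that agree with it. We write $x_B$ for the context that agrees with $x$ on $B$. Throughout, $k\ge2$, $0\le\ell<k$ and $0<\delta<1/2$, and $\log k$ is taken to base 2.

We describe an LDAG by the rows of its minimal reduced CPTs.

**Definition 1.** *LDAG in partition form*

An LDAG $G_L$ assigns to each node $j$ a partition $\mathcal S_j$ of $\{0,1\}^V$ into *classes*, each of which is connected under single flips. The graph with parent sets $\Pi_j=\bigcup_{S\in\mathcal S_j}\operatorname{var}(S)$ must be acyclic. We write $S_j(x)$ for the class containing $x$, and
$$\Pi_j(x)=\{i:x^i\notin S_j(x)\}$$
for the parents that are active at $x$.

These are the regular maximal LDAGs of Pensar et al. (2013). The label of $(i,j)$ lists the configurations at which $i$ is inactive. Each class has one parameter $\theta_{j,S}$, and
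$$P(x)=\prod_{j\in V}\theta_{j,S_j(x)}^{\,x_j}\bigl(1-\theta_{j,S_j(x)}\bigr)^{1-x_j}.$$
Two LDAGs are *equivalent* if they give the same set of distributions. They then imply the same CSIs.

If $i$ and the variables of a context $c$ are non-descendants of $j$, then
$$c\subseteq S\in\mathcal S_j\quad\Longrightarrow\quad X_i\perp X_j\mid c.\tag{1}$$
Let $\mathcal E$ be the event that all parameters lie in $[\delta,1-\delta]$. Generating the variables in a topological order shows that, on $\mathcal E$, every context satisfies
$$P(c)\ge\delta^{|\operatorname{var}(c)|}.\tag{2}$$

To motivate the next definition, consider the table in Figure 6 of Pensar et al. (2013). One of its rows is
$$(X_2=0\wedge X_3=1)\vee(X_3=1\wedge X_4=0),$$
which is not a leaf of any tree. Its other rows are single AND-rules on $X_2,X_3,X_4$. Discovering any one of them reveals all variables of the merged row.

**Definition 2.** *Anchored LDAG*

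A class $A$ is an *$\ell$-anchor* if, for each $u\in\operatorname{var}(A)$, there is a context $e$ on at most $\ell$ variables of $\operatorname{var}(A)\setminus\{u\}$ such that $A\cap e$ is a single configuration of $\operatorname{var}(A)$.

An LDAG is *$(k,\ell)$-anchored* if, for every node $j$ and every $S\in\mathcal S_j$, there is an $\ell$-anchor $A\in\mathcal S_j$ with $\operatorname{var}(S)\subseteq\operatorname{var}(A)$ and $|\operatorname{var}(A)|\le k$.

A 0-anchor is simply an AND-rule. Three cases illustrate the definition.

- CPT-trees of depth at most $k$, and CStrees with contexts of size at most $k$, are $(k,0)$-anchored. Every class is its own anchor.
- Suppose each node has at most $k$ parents and some parent configuration at which no label is satisfied. That configuration is a class, so the LDAG is $(k,0)$-anchored. The other configurations may be merged in any CSI-consistent way, even into a single class.
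- Every LDAG whose classes involve at most $k$ variables is $(k,k-1)$-anchored. Given $u\in\operatorname{var}(S)$, choose $x\in S$ with $x^u\notin S$ and take $e=x_{\operatorname{var}(S)\setminus\{u\}}$.

In a $(k,\ell)$-anchored LDAG, each class contains at least a fraction $2^{-k}$ of the outcomes. Hence a node has at most $2^k$ classes.

Finally, let $\alpha$ be a measure on $\{0,1\}^V$ of total mass at most $N$, where $N\ge1$. The prior $\mathcal D_\alpha$ makes the parameters independent, with
$$\theta_{j,S}\sim\operatorname{Beta}\bigl(\alpha(S\cap\{x_j=1\}),\ \alpha(S\cap\{x_j=0\})\bigr).$$
We require these hyperparameters to be positive. This is the construction of Heckerman et al. (1995) applied to classes, and uniform $\alpha$ gives the prior of Pensar et al. (2013). Observing data adds their counts to $\alpha$.

### 2.2 Properties of anchored LDAGs

Our method removes one node at a time, as Mokhtarian et al. (2021) do for ordinary DAGs. A removed node need not be a sink of the generating graph. We therefore need a version of the covered edge reversals of Chickering (1995).

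**Definition 3.** *Reversible edge*

An edge $u\to w$ is *reversible* if there is no other directed path from $u$ to $w$, and every class of $w$ that involves $u$ has the form $S\cap\{x_u=b\}$ with $S\in\mathcal S_u$. Such classes $S$ are called *shared*.

If $S$ is shared, both of its halves $S\cap\{x_u=0\}$ and $S\cap\{x_u=1\}$ are classes of $w$. Indeed, once one half is a class, a point of the other half cannot lie in a class that is invariant under flipping $u$.

To *reverse* the edge, we do two things for each shared $S$. We merge its two halves in $\mathcal S_w$, and we split $S$ according to $x_w$ in $\mathcal S_u$.

**Theorem 1.** *Reversing a reversible edge of a $(k,\ell)$-anchored LDAG gives an equivalent $(k,\ell)$-anchored LDAG. The underlying DAG changes only in the direction of that edge. The prior $\mathcal D_\alpha$ induces the same law of $P$ for both LDAGs.*

*Proof.* The new classes are connected. A flip of $i\notin\{u,w\}$ changes a new class exactly when it changes the corresponding old class. So only the direction of $u\to w$ changes, and the path condition preserves acyclicity.

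Outside the shared classes, the factors of $u$ and $w$ are unchanged. On a shared class $S$, their product is an arbitrary distribution of $(X_u,X_w)$, factorized in one order or the other. This proves equivalence. In either order, the three independent Beta parameters give this $2\times2$ table the Dirichlet law with hyperparameters $\alpha(S\cap\{x_u=a,x_w=b\})$. This proves the statement about the prior.

It remains to find anchors. Let $S$ be shared. An old anchor for $S\cap\{x_u=0\}$ involves $u$, so it has the form $A\cap\{x_u=b\}$ with $A$ shared. Both $A\cap\{x_w=b\}$ and $A$ are then $\ell$-anchors. The first serves for the two new classes of $u$ inside $S$, and the second for the new class $S$ of $w$.

An unchanged class keeps its anchor, unless that anchor has been split or merged. If a shared anchor of $u$ has been split, use the anchor just found for its halves. If an anchor $A\cap\{x_u=b\}$ of $w$ has been merged, use $A$. This suffices because an unchanged class of $w$ does not involve $u$. $\square$

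An LDAG obtained by a sequence of reversals is called *reachable*. A node is *removable* if it is a sink of some reachable LDAG. Deleting a sink leaves a $(k,\ell)$-anchored LDAG for the marginal distribution, with the prior given by the marginal of $\alpha$.

The next definition singles out dependencies that are strictly monotone in one parameter, as shown in the proof of Theorem 4. In a *triple* $(i,j\mid c)$, the nodes $i,j$ are distinct and do not occur in the context $c$.

**Definition 4.** *Witnessed triple*

A triple $(i,j\mid c)$ is *witnessed* by a node $h\in\{i,j\}\cup\operatorname{var}(c)$ and a class $S\in\mathcal S_h$ if $S\cap c\ne\varnothing$ and $\chi_i\chi_j\chi_h$ is constant on $S\cap c$.

For $h=j$, this says that $x_i$ is constant on $S\cap c$. For $h\in\operatorname{var}(c)$, it says that $\chi_i\chi_j$ is constant there.

Fix a positive distribution $P$ of the model and a node $v$. A *list* for $v$ is a nonempty family $\mathcal F$ of subsets of $V\setminus\{v\}$, each of size at most $k$, that is closed under taking subsets. Put
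$$\mathcal F^+=\{B\cup E:\ B\in\mathcal F,\ E\subseteq V\setminus\{v\},\ |E|\le\ell,\ |B\cup E|\le k\}.$$
This family is also closed under taking subsets. A triple $(i,j\mid c)$ is *relevant* if $|\operatorname{var}(c)|\le2k$ and $\operatorname{var}(c)\subseteq B\cup B'\cup\{v\}$ for some $B,B'\in\mathcal F^+$.

A *test* declares each relevant triple dependent or independent. It is *reliable* if it declares independence whenever $X_i\perp X_j\mid c$ holds, and dependence whenever the triple is witnessed in some reachable LDAG. Its other answers may be arbitrary.

**Definition 5.** *Accepted node*

A context $Q$ with $\operatorname{var}(Q)\in\mathcal F$ is *closed* if the test declares independence for every triple $(v,i\mid c)$ such that $c\subseteq Q$ and $\operatorname{var}(c)=\operatorname{var}(Q)\cup B$ for some $B\in\mathcal F^+$.

Join two closed contexts when they overlap. The unions of the resulting connected components are the *proposed classes*. The node $v$ is *accepted* if the following conditions hold.

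- **(A1)** The proposed classes cover $\{0,1\}^V$. In each of them, the maximal closed contexts together involve at most $k$ variables.
- **(A2)** Every relevant triple that would be witnessed by $v$ and a proposed class is declared dependent.

Acceptance can be decided in time polynomial in $d$, $2^k$ and $|\mathcal F^+|$. In particular, the proposed classes are disjoint, so once each is known to involve at most $k$ variables, coverage is checked by adding their sizes.

**Theorem 2.** *Let $G_L$ be $(k,\ell)$-anchored and let the test be reliable.*

*(a) Every accepted node is removable, whatever list is used.*

*(b) Suppose $v$ is a sink of a reachable LDAG, and $\mathcal F$ contains $\operatorname{var}(A)$ for every $\ell$-anchor $A$ of $v$ in that LDAG. Then $v$ is accepted, and the proposed classes are its classes in that LDAG.*

*Proof.* Steps 1 and 2 hold in any reachable LDAG, provided that the closed contexts cover $\{0,1\}^V$.

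*Step 1. If $S$ is a class of $v$, or a class of another node with $v\in\operatorname{var}(S)$, then $\operatorname{var}(S)\setminus\{v\}\in\mathcal F^+$.*

We may assume $\operatorname{var}(S)\neq\varnothing$. Let $h$ be the node to which $S$ belongs, and let $A$ be an anchor for $S$. By Definition 2, there is a context $e$ on at most $\ell$ variables of $\operatorname{var}(A)\setminus\{v\}$ such that $A\cap e$ is a single configuration. Choose a closed $Q$ that meets $A\cap e$, and put $c=Q\cap e$.

If $h\ne v$, then $h\in\operatorname{var}(Q)$, since otherwise $h$ and $A$ would witness $(v,h\mid c)$. In both cases, $h$ and $A$ would witness $(v,i\mid c)$ for any $i\in\operatorname{var}(A)\setminus\{v\}$ outside $\operatorname{var}(c)$. As $Q$ is closed, no such $i$ exists. Hence $\operatorname{var}(A)\setminus\{v\}\subseteq\operatorname{var}(Q)\cup\operatorname{var}(e)$.

*Step 2. Let $Q$ be closed, $x\in Q$ and $i\notin\operatorname{var}(Q)\cup\{v\}$. Then $i\notin\Pi_v(x)$. Moreover, if $v\in\Pi_w(x)$, then $w\in\operatorname{var}(Q)$ and $i\notin\Pi_w(x)$.*

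We extend $Q$ by the values of $x$ on sets that belong to $\mathcal F^+$ by Step 1. If $i\in\Pi_v(x)$, extend it on $\operatorname{var}(S_v(x))\setminus\{i\}$ to a context $c$. Then $S_v(x)$ witnesses $(v,i\mid c)$, a contradiction.

Now let $v\in\Pi_w(x)$ and $S=S_w(x)$. If $w\notin\operatorname{var}(Q)$, extend $Q$ on $\operatorname{var}(S)\setminus\{v\}$. Then $S$ witnesses $(v,w\mid c)$, a contradiction. So $w\in\operatorname{var}(Q)$.

If $i\in\Pi_w(x)$, extend $Q$ on $\operatorname{var}(S)\setminus\{v,i\}$. The class $S$ contains $x$, but neither $x^v$ nor $x^i$. Thus $\chi_v\chi_i$ is constant on $S\cap c$, and $(v,i\mid c)$ is witnessed. This is again a contradiction.

Apply Step 2 to both $x$ and $x^v$, and move by single flips through overlapping closed contexts. This gives the following consequence.

$(\ast)$ *If a proposed class $K$ contains $x$, then $K\subseteq S_v(x)$. If also $v\in\Pi_w(x)$, then every $y\in K$ has $y_w=x_w$, and $y$ belongs to $S_w(x)$ after $y_v$ is set equal to $x_v$.*

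*Step 3. Proof of (b).*

The list contains $\operatorname{var}(S)$ for every class $S$ of $v$. By (1), a context on a listed set is closed if it lies inside a class. So the closed contexts cover the outcome space, and by $(\ast)$ each proposed class lies inside a class.

If $x,x^i\in S$, both belong to the closed context $x_{\operatorname{var}(S)\setminus\{i\}}$. Since $S$ is connected, it is a proposed class. A closed context inside $S$ remains closed when its variables outside $\operatorname{var}(S)$ are dropped. This gives (A1), and (A2) follows from reliability.

*Step 4. Proof of (a).*

Suppose $v$ is accepted and has a child. Let $w$ be its first child in a topological order. The other parents of $w$ are then non-descendants of $v$, so there is no other directed path from $v$ to $w$. We claim that
$$\Pi_w(x)=\Pi_v(x)\cup\{v\}\qquad\text{whenever }v\in\Pi_w(x).\tag{3}$$
Fix such an $x$. Let $K$ be its proposed class, and put $T=\operatorname{var}(S_v(x))\cup\operatorname{var}(S_w(x))$. The triples below are relevant by Step 1.

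Suppose $a\in\Pi_v(x)\setminus\Pi_w(x)$, and put $c=x_{T\setminus\{a\}}$. Then $c\subseteq S_w(x)$, so $X_a\perp X_w\mid c$ by (1). By $(\ast)$, coordinate $w$ is constant on $K\cap c$. So is coordinate $a$, because $K\subseteq S_v(x)$ and $x^a\notin S_v(x)$. Since $v\in\operatorname{var}(c)$, the node $v$ and the proposed class $K$ would witness $(a,w\mid c)$. This contradicts (A2).

Suppose instead that $a\in\Pi_w(x)\setminus(\Pi_v(x)\cup\{v\})$, and put $c=x_{T\setminus\{a,v\}}$. Then $c\subseteq S_v(x)$, so $X_a\perp X_v\mid c$ by (1). By $(\ast)$ and $x^a\notin S_w(x)$, coordinate $a$ is constant on $K\cap c$. This also contradicts (A2), and (3) follows.

Let $\Omega=\{x:v\in\Pi_w(x)\}$, and take $x\in\Omega$ and $i\ne v$. By (3), flipping $i$ preserves the class of $w$ exactly when it preserves the class of $v$. The same holds at $x^v$, so such a flip stays in $\Omega$. The connected sets $S_w(x)$ and $S_v(x)\cap\{y:y_v=x_v\}$ are therefore generated from $x$ by the same flips, and they coincide.

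Every class of $w$ that involves $v$ meets $\Omega$. Hence $v\to w$ is reversible. After the reversal, $v$ has one child fewer and the test remains reliable. Repeating the argument makes $v$ a sink. $\square$

## 3 Bayesian learning of anchored LDAGs by noisy doubling

By Theorem 2, it suffices to find a short list that contains the variable sets of the anchors of a sink. We build these sets by doubling their size and discarding most candidates in each round.

The difficulty is that the surviving candidates depend on the parameters. A statistic constructed from them could then cancel the very signal that we seek. We add noise to limit how much each round reveals about any one parameter. The use of noise to control adaptivity is familiar from Dwork et al. (2015).

Running times count arithmetic operations and random draws. Put
$$D=\delta^{-k},\qquad\gamma=\delta^{k+1},\qquad L=\lceil\log k\rceil.$$
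Let $m_0$ be the least power of two with $m_0\ge4Nk^2/\gamma^2$. Let $M\ge\max(d,m_0,128)$ be a power of two, to be chosen later, and put $\lambda=\log_2M$ and $n=M^7$. Matrix norms are spectral norms.

**Lemma 1.** *Let $t$ have a positive, twice continuously differentiable density $\varphi$ on $(0,1)$. Let $I\subseteq I'\subset(0,1)$ be intervals such that $I'$ contains all points within distance $\rho$ of $I$. If $(\ln\varphi)''\ge-\rho^{-2}$ on $I'$, then $\varphi\le\Pr(t\in I')/\rho$ on $I$.*

*Proof.* For $z\in I$ and $0\le u\le\rho$,
$$\varphi(z+u)+\varphi(z-u)\ge2\sqrt{\varphi(z+u)\varphi(z-u)}\ge2e^{-1/2}\varphi(z)\ge\varphi(z).$$
Integrate over $u$. $\square$

For a $\operatorname{Beta}(a,b)$ density, direct differentiation gives
$$(\ln\varphi)''\ge-4(a+b)/\gamma^2\quad\text{on }[\gamma/2,1-\gamma/2].\tag{4}$$

**Definition 6.** *Good sample*

Observations $x^{(1)},\ldots,x^{(n)}$ are *good* on $W\subseteq V$ if the following conditions hold.

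- **(G1)** Every context on at most $k$ variables of $W$ has relative frequency at least $1/(2D)$.
- **(G2)** For every family $\mathcal C$ of at most $M^2$ subsets of $W$, each of size at most $k$, there is a matrix $Z\in\mathbb R^{n\times\mathcal C}$ with $\|Z\|^2\le2nD^2$ and
$$1\le\chi_B(x^{(r)})\,Z_{rB}\le D\qquad\text{for all }r,B.\tag{5}$$

This property depends only on the observations of $X_W$. Norm minimization under sign constraints is a standard device for sign matrices (Linial et al., 2007). The functions in the next proof are a rescaled form of the Bayesian network Fourier basis of Heidari and Khardon (2025).

**Lemma 2.** *For parameters in $\mathcal E$, the sample is good on $V$, and hence on every subset of $V$, with probability at least $1-1/M$.*

*Proof.* Put $\psi_i=\chi_i/P(x_i\mid x_{\Pi_i})$ and $\psi_B=\prod_{i\in B}\psi_i$. Given the preceding variables in a topological order, $\psi_i$ has mean zero, and $|\psi_i|\le1/\delta$. Grouping sets by their last element gives
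$$\sum_Ba_B\psi_B=a_\varnothing+\sum_i\psi_ig_i,$$
where $g_i$ depends only on variables preceding $i$. These terms are orthogonal. Induction on the maximal size of $B$ therefore gives
$$\mathrm E\Bigl(\sum_{|B|\le k}a_B\psi_B\Bigr)^2\le D^2\sum_Ba_B^2.$$

By Hoeffding's inequality, the empirical mean of $\psi_B\psi_{B'}$ is within $D^2/M^2$ of its expectation, except with probability $2e^{-M^3/2}$. If this holds for all pairs, then $Z_{rB}=\psi_B(x^{(r)})$ satisfies (G2) for every $\mathcal C$.

By (2) and Hoeffding's inequality, a given context violates (G1) with probability at most $e^{-M^3/2}$. The total failure probability is at most $3(2d+1)^{2k}e^{-M^3/2}\le1/M$, since $k,d\le M$. $\square$

The learner does not know the functions $\psi_B$. However, (5) defines a box and the norm is convex. Under (G2), projected subgradient descent finds in polynomial time a matrix satisfying (5) and $\|Z\|\le2D\sqrt n$. We fix a deterministic routine for this purpose.

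---

**Algorithm 1.** *Search for the anchors of $v$ among a set $U$ of nodes*

Let $W=U\setminus\{v\}$, and let $e$ be a context on $W$. Put $y_r=x_v^{(r)}\mathbf 1[x^{(r)}\in e]$. Call Grow$(0,\{\{i\}:i\in W\},m_0)$.

**Procedure** Grow$(s,\mathcal B,m)$

1. If $s=L$, output the sets in $\mathcal B$ and return.
2. Put $\mathcal C=\{B\cup B':B,B'\in\mathcal B,\ |B\cup B'|\le k\}$.
3. From the observations of $X_W$, compute $Z$ satisfying (5) and $\|Z\|\le2D\sqrt n$. Return if none is found.
4. For each *precision* $m'=2m,4m,\ldots,M$:
   - Draw a fresh standard Gaussian vector $g$, and form the *measurement* $a=Z^{\mathsf T}y/n+Dg/\sqrt{m'}$.
   - Put $\mathcal B'=\{B\in\mathcal C:|a_B|\ge2\lambda D/\sqrt{m'}\}$.
   - If $|\mathcal B'|\le M$, call Grow$(s+1,\mathcal B',m')$.

---

Each measurement is indexed by an increasing sequence of powers of two in $(m_0,M]$. So there are at most $M$ measurements, at most $M^2$ sets are output, and the running time is polynomial in $M$.

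**Theorem 3.** *Let $v$ be a sink of an LDAG on $U$ with prior $\mathcal D_\alpha$. Let $A\in\mathcal S_v$ have $1\le|\operatorname{var}(A)|\le k$, and suppose that $A\cap e$ is a single configuration of $\operatorname{var}(A)$. Condition on observations of $X_W$ that are good on $W$. Then, for an absolute constant $C$,*
$$\Pr\bigl(\theta_{v,A}\in[\gamma,1-\gamma]\text{ and }\operatorname{var}(A)\text{ is not output}\bigr)\le\delta^{-Ck\log k}\sqrt N\,M^{-1/4}.$$

*Proof.* Put $t=\theta_{v,A}$, and condition also on all other parameters. Since $v$ is a sink, $t$ retains its Beta prior. Let $f$ be the conditional mean of $y$ given $t$. It is affine in $t$, and $\partial f_r/\partial t=\mathbf 1[x^{(r)}\in A\cap e]$.

*Step 1. Removing the sampling error.*

Consider the ideal procedure that uses $f$ in place of $y$. Given $t$, its matrices are independent of $y$. For each of them, (5) gives
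$$\mathrm E\,\|Z^{\mathsf T}(y-f)/n\|^2\le M^2D^2/n.$$
The total variation distance between two Gaussian vectors with covariance $\varsigma^2I$ is at most the distance between their means divided by $\varsigma$. Here $\varsigma\ge D/\sqrt M$. Coupling the measurements successively, the two procedures agree except with probability $M\cdot M^{3/2}/\sqrt n=1/M$. From now on we analyze the ideal procedure.

*Step 2. The families stay small.*

At most $M^3$ Gaussian coordinates are drawn. All have absolute value at most $\lambda$, except with probability $2M^3e^{-\lambda^2/2}\le1/M$. In that case, each retained set $B$ has $|(Z^{\mathsf T}f/n)_B|\ge\lambda D/\sqrt{m'}$. Since $\|Z^{\mathsf T}f/n\|\le2D$, at most $4m'/\lambda^2\le M$ sets are retained. Thus no branch is discarded.

*Step 3. One round.*

Order the elements of $\operatorname{var}(A)$. At level $s$, cut them into consecutive *blocks* of size $2^s$, the last possibly shorter. Each block is the union of one or two blocks of the previous level. The only block of level $L$ is $\operatorname{var}(A)$.

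We follow one branch of the recursion. At level $s\geq1$, inspect the measurements in increasing order of precision. Let $m_s$ be the first precision at which all blocks of level $s$ are retained, and follow that call. If there is no such precision, put $m_s=2M$ and stop.

Let $\mathcal H_{s-1}$ be the measurements inspected before level $s$. Their precisions are $2m_0,4m_0,\ldots,m_{s-1}$, which sum to at most $2m_{s-1}$. The matrix and precision of each are determined by the earlier measurements. Hence the density $\varphi$ of $t$ given $\mathcal H_{s-1}$ is proportional to the prior times their Gaussian likelihoods.

A measurement of precision $m$ contributes
$$-\frac m{D^2}\Bigl\|\frac1nZ^{\mathsf T}\frac{\partial f}{\partial t}\Bigr\|^2\ge-4m$$
to $(\ln\varphi)''$. Together with (4) and the choice of $m_0$, this gives $(\ln\varphi)''\ge-9m_{s-1}$ on $[\gamma/2,1-\gamma/2]$.

Put $\gamma_s=\frac\gamma2(1+s/L)$ and $I_s=[\gamma_s,1-\gamma_s]$. Since $1/(3\sqrt{m_{s-1}})\le\gamma/(2L)$, Lemma 1 gives
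$$\varphi\le3\sqrt{m_{s-1}}\,\Pr(t\in I_{s-1}\mid\mathcal H_{s-1})\quad\text{on }I_s.$$

Let $B$ be a block of level $s$. The function $\chi_B$ is constant on $A\cap e$, so the entries $Z_{rB}$ have a common sign on these observations. By (5) and (G1), the measurement $a_B$ is affine in $t$ with slope of absolute value at least $1/(2D)$. For fixed noise, the block is therefore lost at precision $m$ only on an interval of $t$ of length at most $8\lambda D^2/\sqrt m$.

There are at most $k$ blocks. With $H=24k\lambda D^2$, we obtain
$$\Pr(m_s=m,\ t\in I_s\mid\mathcal H_{s-1})\le H\sqrt{\frac{2m_{s-1}}m}\ \Pr(t\in I_{s-1}\mid\mathcal H_{s-1}).\tag{6}$$
Indeed, if $m>2m_{s-1}$, some block was lost at precision $m/2$. If $m=2m_{s-1}$, the inequality holds because $H\ge1$.

*Step 4. All rounds.*

Fix values of $m_1,\ldots,m_s$ with $m_s=2M$, and iterate (6). The square roots telescope. As $I_L\subseteq I_s$, these values occur together with $t\in I_L$ with probability at most $(\sqrt2H)^L\sqrt{m_0/M}$. There are at most $\lambda^L$ such sequences. The probability in the theorem is thus at most
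$$(34k\lambda^2D^2)^L\sqrt{m_0/M}+2/M.$$
Finally, $\lambda\le5LM^{1/(8L)}$, so $\lambda^{2L}\le(5L)^{2L}M^{1/4}$. Substituting this and $m_0\le8Nk^2/\gamma^2$ proves the bound. $\square$

The complete method uses two independent samples, one for searching and one for testing. For a triple $(i,j\mid c)$, put
$$T_{ab}=P(c,X_i=a,X_j=b),\qquad\Delta=T_{00}T_{11}-T_{01}T_{10}.$$
Then $X_i\perp X_j\mid c$ holds exactly when $\Delta=0$.

---

**Algorithm 2.** *Learning an anchored LDAG*

Start with $U=V$, and repeat the following steps until $U$ is empty.

1. For each $v\in U$, run Algorithm 1 on the first sample for every context $e$ on at most $\ell$ variables of $U\setminus\{v\}$. Let $\mathcal F_v$ consist of $\varnothing$ and all subsets of the sets output.
2. Declare a relevant triple dependent if the empirical value of $|\Delta|$ in the second sample is at least $\tau/2$.
3. Take the accepted node with the smallest index, record its proposed classes, and delete it from $U$. Report failure if no node is accepted.

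Return the recorded partitions.

---

**Theorem 4.** *Let $G_L$ be a $(k,\ell)$-anchored LDAG on $d$ binary variables. Draw its parameters from $\mathcal D_\alpha$, where $\alpha$ has mass at most $N$. For $0<\beta<1$, the settings of Algorithm 2 can be chosen from $d,k,\ell,\delta,N,\beta$ alone so that*
$$\Pr\bigl(\mathcal E\text{ holds and no LDAG equivalent to }G_L\text{ is returned}\bigr)\le\beta.$$
*The running time and sample size are $\bigl(d^{\ell+1}\delta^{-k\log k}N/\beta\bigr)^{O(1)}$, with an absolute constant in the exponent.*

*Proof.* We first define a reference sequence that depends only on $G_L$. In the current LDAG, fix for every removable node a reachable LDAG in which it is a sink. Take the removable node with the smallest index, pass to its LDAG and delete it. Continue until no node remains.

By Theorem 1, each LDAG in this construction is $(k,\ell)$-anchored, represents the corresponding marginal of $P$, and carries the prior given by the marginal of $\alpha$. On $\mathcal E$, its parameters lie in $[\gamma,1-\gamma]$, by (2). We consider the lists and tests for the sets $U$ of this fixed sequence.

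*The lists.* There are at most $d^2$ pairs $(U,v)$ with $v$ removable, and each has at most $2^k$ anchors. Choose $M$ so that
$$\frac1M+d^22^k\delta^{-Ck\log k}\sqrt N\,M^{-1/4}\le\frac\beta3.$$
By Lemma 2 and Theorem 3, the probability that $\mathcal E$ holds and some list misses the variable set of an anchor is at most $\beta/3$.

*The witnessed triples.* The total number of relevant triples has a deterministic bound $J=(d^{\ell+1}2^kM)^{O(1)}$. Fix $U$, and condition on the first sample restricted to $U$ and on the noise used for its lists. The relevant triples are now fixed. In each reachable LDAG on $U$, the parameters are independent Beta variables, each with hyperparameters summing to at most $N+n$.

For a relevant triple that is witnessed, choose one witnessing LDAG, node $h$ and class $S$. Condition on all its parameters except $t=\theta_{h,S}$. For $x\in S$, the derivative $\partial P(x)/\partial t$ has sign $\chi_h(x)$ and absolute value at least $P(x)$. For $x\notin S$, it vanishes.

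By Definition 4, the cells $T_{00},T_{11}$ therefore move weakly in one direction as $t$ increases, and $T_{01},T_{10}$ move weakly in the other. So $\Delta$ is monotone in $t$. Wherever (2) holds for the marginal on $U$,
$$|\partial\Delta/\partial t|\ge P(S\cap c)\min_{a,b}T_{ab}\ge\delta^{3k}\delta^{2k+2}\ge\gamma^5.$$
The values of $t$ at which (2) holds and $|\Delta|<\tau$ thus have measure at most $2\tau/\gamma^5$. They lie in $[\gamma,1-\gamma]$, where Lemma 1 and (4) bound the density by $2\sqrt{N+n}/\gamma$. Put
$$\tau=\frac{\beta\gamma^6}{12J\sqrt{N+n}}.$$
The probability that $\mathcal E$ holds and some relevant witnessed triple has $|\Delta|<\tau$ is then at most $\beta/3$.

*The tests.* By Hoeffding's inequality, a second sample of size $O(\tau^{-2}\ln(2J/\beta))$ estimates all relevant cells within $\tau/16$, except with probability $\beta/3$. Each determinant is then estimated within $\tau/4$.

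On $\mathcal E$ and outside these three exceptional events, all tests are reliable. By Theorem 2, exactly the removable nodes are accepted, and their proposed classes are correct. By induction, Algorithm 2 follows the reference sequence.

A reversal among the remaining nodes is still a reversal when the deleted sinks are restored. So the output is reachable from $G_L$, and it is equivalent to $G_L$ by Theorem 1. The running time is polynomial in $M$, $J$ and $1/\tau$. $\square$

For the prior of Pensar et al. (2013) and $\delta=1/4$, Chebyshev's inequality gives $\Pr(\mathcal E)\ge1-\beta$ once $N\ge4^{k+1}d/\beta$. For small $N$ the event $\mathcal E$ may be unlikely, and Theorem 4 then says little.

The algorithm does not use $\alpha$, and its cost is polynomial in $N$. These two facts allow us to dispense with the Dirichlet prior.

**Theorem 5.** *Let $G_L$ be a $(k,\ell)$-anchored LDAG on $d$ binary variables, with $\nu$ parameters. Let $\theta$ be uniform on any axis-parallel cube $\mathcal Q\subseteq[\delta,1-\delta]^\nu$ of side $\sigma$. There is an algorithm that, given $d,k,\ell,\delta,\sigma,\beta$ and independent observations, returns an LDAG equivalent to $G_L$ with probability at least $1-\beta$. Its running time and sample size are*
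$$\left(\frac{d^{\ell+1}\,\delta^{-k\log k}}{\sigma\beta}\right)^{O(1)}.$$
*The probability is over $\theta$, the observations and the algorithm.*

*Proof.* Put $\bar\nu=d2^k\ge\nu$ and
$$\eta=\frac{\beta\sigma\delta}{4\bar\nu},\qquad N=\left\lceil\frac{5\bar\nu}{\beta\eta^2\delta^k}\right\rceil.$$
Run Algorithm 2 with this $N$, and let $F(\theta)$ be its failure probability at $\theta$.

For the analysis only, draw $N$ additional observations. Let $\alpha$ be their counting measure, and let $\hat\theta$ be their empirical conditional frequencies. Let $\mathcal Q'$ be the cube of radius $\eta$ about $\hat\theta$. Call $\alpha$ *typical* if every class has count at least $N\delta^k/2$ and $\mathcal Q'\subseteq\mathcal Q$.

The point $\theta$ is within $2\eta$ of the boundary of $\mathcal Q$ with probability at most $4\nu\eta/\sigma\le\beta$. By Chebyshev's inequality, the count condition and $\|\hat\theta-\theta\|_\infty\le\eta$ both hold except with probability $\beta$. So, except with probability $2\beta$, the measure $\alpha$ is typical and $\theta\in\mathcal Q'$.

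Fix a typical $\alpha$. The prior $\mathcal D_\alpha$ has positive hyperparameters and mean $\hat\theta$. Each coordinate has variance at most $1/(2N\delta^k)$, so $\mathcal D_\alpha(\mathcal Q')\ge1/2$. Relative to $\mathcal D_\alpha$, the conditional law of $\theta$ given $\alpha$ has density proportional to
$$\mathbf 1_{\mathcal Q}(\theta)\prod_{j,S}\theta_{j,S}(1-\theta_{j,S}).$$
On $\mathcal Q'$, this product varies by a factor of at most $e^{2\nu\eta/\delta}<2$. Theorem 4 now gives
$$\mathrm E\bigl[F(\theta)\mathbf 1_{\mathcal Q'}(\theta)\mid\alpha\bigr]\le\frac2{\mathcal D_\alpha(\mathcal Q')}\int_{\mathcal Q'}F\,d\mathcal D_\alpha\le4\beta.$$
The total failure probability is at most $6\beta$. Replace $\beta$ by $\beta/6$. $\square$

## 4 A lower bound for merged rules

In the *sparse noisy parity problem*, there is an unknown set $T\subseteq\{1,\ldots,q\}$ of size $s$. An example consists of a uniform $x\in\{0,1\}^q$ and the bit $\bigoplus_{i\in T}x_i$, flipped independently with probability $1/8$. The task is to find $T$. Known algorithms need time $q^{\Omega(s)}$ (see Valiant, 2015). The *sparse noisy parity conjecture*, in the form used here, says that time $f(s)q^{o(s)}$ is impossible for every function $f$.

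Perturbing each entry of a full table destroys a parity. Labels can preserve it, because they force the same perturbation on many entries.

**Theorem 6.** *Suppose an algorithm finds the skeleton of every $(k,\ell)$-anchored LDAG in the setting of Theorem 5, with $\delta=1/4$ and success probability $2/3$, in time $f(k)(d/\sigma)^{g(\ell)}$. Then sparse noisy parity can be solved with probability $2/3$ in expected time $f'(s)\,q^{2g(2s)+1}$, for some function $f'$. In particular, the conjecture rules out $g(\ell)=o(\ell)$. This holds even if the algorithm is given a topological order.*

*Proof.* Take $d=2q+2$ nodes: roots $X_1,\ldots,X_q$, $X'_1,\ldots,X'_q$ and $R$, and a sink $Y$. The two classes of $Y$ are the level sets of
$$\phi(x,x',r)=\begin{cases}\bigoplus_{i\in T}x_i,&r=0,\\[2pt]\bigoplus_{i\in T}x'_i,&r=1.\end{cases}$$
Within a level set, $x'$ can be changed freely when $r=0$, and $x$ can be changed freely when $r=1$. The bit $r$ can be flipped whenever the two parities agree. So both level sets are connected, and they define an LDAG. Its classes involve at most $2s+1$ variables, so it is $(2s+1,2s)$-anchored.

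Put $\sigma=1/(8d)$. Draw the root parameters uniformly from $[1/2,1/2+\sigma]$. Draw the parameters $\theta_0$ and $\theta_1$ of $Y$ uniformly from $[1/4,1/4+\sigma]$ and $[3/4-\sigma,3/4]$, respectively.

We can simulate this model without knowing $T$. Take two parity examples, with inputs $x$ and $x'$, and a fair bit $r$. Let $b$ be the noisy bit of the example selected by $r$. Keep $z=(x,x',r)$ with probability
$$\prod_i\frac{2P_i(z_i)}{1+2\sigma},$$
where $P_i$ is the desired law of root $i$. The acceptance rate is at least $e^{-1/4}$. The retained roots have the desired product law, and $b$ still equals $\phi(z)$ with probability $7/8$.

Now set $Y=1$ with probability $(7\theta_b-\theta_{1-b})/6$, which lies in $[0,1]$. Then $P(Y=1\mid z)=\theta_{\phi(z)}$, as required. Each observation costs $O(q)$ in expectation, and $d/\sigma=8d^2$. The neighbors of $Y$ in the skeleton reveal $T$. $\square$

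## 5 Discussion

For generic parameters bounded away from 0 and 1, a binary LDAG can be learned up to equivalence in time whose exponent in $d$ is linear in $\ell+1$. Rule length enters only through a separate factor. This covers trees with exponentially many parents, as well as labelings that leave a node only two parameters. Under the sparse noisy parity conjecture, the linear growth of the exponent is necessary when it is measured in $d/\sigma$.

The result is a complexity bound. Its absolute constants are large, and we make no claim that the method is competitive in practice. At the top of the hierarchy, $\ell=k-1$, it gives no improvement on an exponent of order $k$.

Three questions remain open here. The first is whether $k\log k$ can be replaced by $k$, which would give polynomial time for trees of logarithmic depth. The second concerns constant $\sigma$. Theorem 6 uses $\sigma$ of order $1/d$, so it leaves room for an algorithm with running time $f(k,\delta,\sigma)\,d^{O(1)}$ for all labelings. The third is the extension to larger outcome spaces.
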